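# Sharp error exponents of implicit algorithms for weak eigenvector nonlinearities with a black-box linear part

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jarlebring and Upadhyaya derived two implicit algorithms for eigenvector nonlinearities: the self-consistent field iteration (SCF) and a Jacobian version. We determine how far such algorithms can be improved for $p$ eigenvectors of $A_0+\alpha C(V)$ with small $\alpha$. A method knows $C$ completely. It accesses $A_0$ through $N$ nondegenerate solutions of eigenvalue problems or linear systems of its choice, and through a fixed number of matrix-vector products. For the density nonlinearity, in sufficiently large dimension, the best error is of order $\alpha^{2^N-1}$, and the Jacobian version attains it. If $p\ge2$ and only standard eigenvalue problems and Sylvester equations are solved, the best error is of order $\alpha^N$, and plain SCF attains it. We also find the best exponent when each solve has fewer than $p$ columns. The lower bounds hold for all but an arbitrarily small fraction of the matrices $A_0$ in a small ball on which the $p$ lowest eigenvalues are simple. The constants depend on the dimension and on the number of queries.

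## 1 Introduction

Let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices and let $p<n$. We seek $V\in\mathbb R^{n\times p}$ and $S\in\mathbb S^p$ with
$$
(A_0+\alpha C(V))V=VS,\qquad V^TV=I, \tag{1}
$$
where $A_0\in\mathbb S^n$, the matrix $C(V)\in\mathbb S^n$ depends only on the range of $V$, and $\alpha>0$ is small. Our main example is the *density nonlinearity*
$$
C(V)=\operatorname{diag}\big(V(V^TV)^{-1}V^T\big), \tag{2}
$$
the diagonal part of the projector onto that range. This is Example 1 of [8]. For $p=1$ it is the Gross–Pitaevskii nonlinearity.

Jarlebring and Upadhyaya [8] obtained two algorithms by making Newton's method implicit. The A-version is SCF. The J-version uses the Jacobian of the left-hand side of (1). For $p=1$ both solve an eigenvalue problem for a matrix $A_0+\alpha P$, one step has error $O(\alpha)$, and the J-version converges quadratically. For $p>1$ the update equation of the J-version couples the columns, and [8] asks for ways to solve or approximate it that give superlinear convergence.

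This raises two questions. Can a better $P$, built from higher derivatives of $C$ and all earlier iterates, beat the J-version? For $p>1$, can any $P$ beat SCF?

We answer both negatively, as regards the power of $\alpha$, for methods that treat $A_0$ as a black box. The table gives the best exponent $e$ in the error $\alpha^e$ after $N$ solves with at most $m$ columns each. It applies to (2), for most $A_0$ in a small ball with simple lowest eigenvalues, when $n$ is large compared with $m$, $p$ and the number of queries.

| Permitted solves | Best exponent | Attained by |
|---|---|---|
| Columns coupled arbitrarily, $m\ge p$ | $2^N-1$ | J-version |
| Standard eigenvalue problems and Sylvester equations, $m\ge p\ge2$ | $N$ | SCF |
| $m<p$, with $q=\lceil p/m\rceil\le N$ | $\max\{1,\lceil (N-q)/(q-1)\rceil\}$ | Block J-version |

A fixed number of additional products with $A_0$ changes none of these exponents.

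Earlier convergence results for (1) concern particular algorithms. The local rate of SCF is analyzed in [1, 4], and its acceleration goes back to Pulay [13]. The Jacobian was used for inverse iteration in [7]. Lu, Werner and Bai [10] recently developed Anderson acceleration for $p\ge1$ and proved quadratic convergence of a Newton method whose correction equation couples the columns.

Lower bounds for whole classes of methods are known when the nonlinear map is the unknown object [6, 15], and when a matrix is accessed through products [3, 5, 11, 14]. From the latter works we take the idea of conditioning on the subspace where the matrix is known. In their setting the algorithm chooses that subspace. An eigensolver chooses it using all of $A_0$, and for $\alpha=0$ it solves (1) in one call, so those bounds do not apply. We know of no earlier lower bound for (1) that allows such calls.

Section 2 defines the class of methods and the condition on $C$ that we need. Section 3 gives the algorithms, and Section 4 gives the matching bounds and a consequence for fixed $\alpha$. The longer proofs are in the appendices.

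We write $F(V)=C(V)V$. The derivative of column $i$ of $F$ with respect to column $j$ is $F'_{ij}\in\mathbb R^{n\times n}$. The subscript $I$ selects the columns in an index set $I$. The symbol $\circ$ is the entrywise product and $[\cdot,\cdot]$ is the commutator. The measure $|\cdot|$ on an affine subspace of $\mathbb S^n$ is Lebesgue measure for the Frobenius inner product. Constants $K$ and $O$-terms are independent of $\alpha$, of $A_0$ and of the method, but may depend on $n$.

## 2 Notion of implicit method

We make the following assumption throughout.

**Assumption 1.** The entries of $C$ are rational functions without poles on the matrices of rank $p$, and $C(VP)=C(V)$ for invertible $P$. The matrix $A_0$ ranges over a closed ball $\mathcal B\subset\mathbb S^n$ on which the lowest eigenvalues satisfy $\lambda_1<\dots<\lambda_{p+1}$. The ball is so small that the unit eigenvectors $U=(u_1,\dots,u_p)$ can be chosen within $1/(4\sqrt p)$ of the columns of a fixed orthonormal matrix $V^{(0)}$.

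Let $\mathcal V$ be the set of matrices whose columns are within $1/(2\sqrt p)$ of those of $V^{(0)}$. It is convex and compact, and its elements have rank $p$. A solution of a square system is *regular* if the Jacobian there is nonsingular.

**Lemma 1.** Let $E$ be a map on $\mathcal V_I$ whose $C^1$-norm is bounded by a given constant. For small $\alpha$, the system
$$
A_0Y+\alpha E(Y)=Y\operatorname{diag}(\mu),\qquad y_j^Ty_j=1\quad(j\in I) \tag{3}
$$
has exactly one solution with $Y\in\mathcal V_I$. It is regular and equals $(U_I,\lambda_I)+O(\alpha)$. Any pair with unit columns in a fixed neighborhood of $(U_I,\lambda_I)$ differs from it by at most $K$ times the residual of that pair.

*Proof.* A solution has $y_j^Tu_j\ge1/2$ and $(A_0-\mu_jI)y_j=O(\alpha)$. Hence $\mu_j=\lambda_j+O(\alpha)$ and $y_j=u_j+O(\alpha)$. For $\alpha=0$ the Jacobian at $(U_I,\lambda_I)$ is nonsingular because the eigenvalues are simple. The inverse function theorem, applied uniformly on $\mathcal B$, gives the rest. ∎

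Taking $E=F$ defines the wanted solution $(V_*,\Lambda_*)$ of (1), with diagonal $\Lambda_*$. It is smooth and semialgebraic in $(A_0,\alpha)$. Its columns are orthonormal, since they belong to distinct eigenvalues of a symmetric matrix. The error of an approximation $V\in\mathbb R^{n\times p}$ is
$$
\operatorname{err}(V)=\|(I-VV^\dagger)V_*\|_2\le\|V-V_*\|_2 .
$$

**Definition 1 (Solve).** A *solve of width $m$* is a system
$$
A_0Y=\Phi(Y,\mu),\qquad\psi(Y,\mu)=0 \tag{4}
$$
for $Y\in\mathbb R^{n\times m}$ and $\mu\in\mathbb R^s$, where $0\le s\le m^2$. The map $\Phi$ is affine in each argument when the other is fixed, and $\psi$ consists of $s$ polynomials of degree at most two. The answer is a regular real solution or a report of failure. The solve is *standard* if
$$
\Phi(Y,\mu)=-PY+YS(\mu)+B(\mu)
$$
with $P\in\mathbb R^{n\times n}$ and affine maps $S$ and $B$.

**Definition 2 (Method).** A *method* makes a sequence of queries, each a solve or a product $w\mapsto A_0w$, and returns $V\in\mathbb R^{n\times p}$. The queries and the output are Borel functions of the earlier answers. These functions may depend in any way on $\alpha$, $C$ and $\mathcal B$. A *run* is an execution with any choice of admissible answers.

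The coefficients in (4) are unrestricted in size, and $P$ need not be symmetric. Our lower bounds hold for every run. They therefore cover every rule for selecting eigenvalues, even a rule that knows $V_*$.

**Example 1.** Computing $m$ simple eigenpairs of $A_0+P$ is a standard solve, where a complex conjugate pair takes two real columns. So is solving a nonsingular linear system or Sylvester equation with $A_0+P$. Thus SCF with damping, level shifts or Anderson acceleration uses only standard solves and products. A Newton correction equation and the J-version update equation of [8], normalized to be regular, are solves of width $p$. For $p\ge2$ they are in general not standard.

A lower bound needs a condition on $C$, since $C=0$ satisfies Assumption 1. Let
$$
R_j=\sum_{k>p}\frac{u_ku_k^T}{\lambda_k-\lambda_j},\qquad M_{ij}=R_iF'_{ij}(U)R_j,\qquad \mathcal R(X)=(R_1x_1,\dots,R_px_p),
$$
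where $u_1,\dots,u_n$ is an orthonormal eigenbasis of $A_0$. For nonzero $b\in\mathbb C^{p\times p}$ and nonzero $z,c\in\mathbb C^p$, define three *test maps* on $\mathbb C^n$:
$$
\begin{aligned}
\mathcal L_b&=\sum_ib_{ii}R_i+\sum_{i\ne j}b_{ij}M_{ij},\\
\mathcal Q_{z,c}(g)&=\mathcal R\big(F''(U)[X,X]\big)z,\qquad X=\mathcal R(gc^T),\\
\mathcal C^{ij}_c&=\sum_kc_k\big(c_i[R_i,M_{jk}]-c_j[R_j,M_{ik}]\big).
\end{aligned}
$$

**Definition 3 (Coupling).** A map on $\mathbb C^n$ is *$\ell$-degenerate* if it sends some subspace of codimension at most $\ell$ into a subspace of dimension at most $\ell$. We call $C$ *$\ell$-coupled at $A_0$* if

- no $\mathcal L_b$ and no $\mathcal Q_{z,c}$ is $\ell$-degenerate, and
- when $p\ge2$, for each $c\ne0$ some $\mathcal C_c^{ij}$ is not $\ell$-degenerate.

The data $(R_j,F'(U),F''(U))$ for which coupling fails form an algebraic set. Indeed, this set is the projection of a closed variety along a product of projective spaces and Grassmannians. In particular, coupling is an open condition on $A_0$.

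**Theorem 1.** If $\ell>12p^2$ and $n\ge12p^2\ell$, then the density nonlinearity (2) is $\ell$-coupled at almost every $A_0\in\mathcal B$.

The proof is in Appendix B.

## 3 Implicit algorithms

Split $\{1,\dots,p\}$ into $q=\lceil p/m\rceil$ nonempty blocks of at most $m$ indices. Both algorithms start from $V=V^{(0)}$ and select the solution given by Lemma 1.

**Algorithm 1 (Block J-version).** Visit the blocks cyclically. At block $I$, solve (3) with $E(Y)=F'_{II}(V)[Y]$ and replace $V_I$ by $Y$.

**Algorithm 2 (A-version, SCF).** Solve (3) with $I=\{1,\dots,p\}$ and $E(Y)=C(V)Y$, replace $V$ by $Y$, and repeat.

For $p=1$, Algorithm 1 is the J-version of [8]. For $m\ge p>1$ it uses the same update equation, with diagonal $S$ and unit columns in place of orthonormal ones. For $m<p$ it applies the idea of nonlinear Gauss–Seidel iteration [12] to that equation.

When $m=1$, every step of Algorithm 1 is explicit: it computes one eigenvector of $A_0+\alpha F'_{jj}(V)$. Steps with larger blocks remain implicit, and each counts as one solve.

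## 4 Convergence theory

For $N\ge q\ge2$ put
$$
e_q(N)=\max\Big\{1,\Big\lceil\frac{N-q}{q-1}\Big\rceil\Big\}.
$$

### 4.1 Convergence of Algorithms 1 and 2

**Theorem 2.** Under Assumption 1, the error after $N$ steps is $O(\alpha^e)$ uniformly on $\mathcal B$, where

1. $e=2^N-1$ for Algorithm 1 with $m\ge p$;
2. $e=N$ for Algorithm 2;
3. $e=e_q(N)$ for Algorithm 1 with $m<p$ and $N\ge q$.

*Proof.* Inserting the exact solution into (3) and using Lemma 1 gives
$$
\|Y-V_{*I}\|\le K\alpha\|E(V_{*I})-F_I(V_*)\| .
$$
For Algorithm 2 the right-hand side is $O(\alpha\|V-V_*\|)$, which proves part 2.

Scaling the columns in $I$ does not change $C$, so $F'_{II}(V)[V_I]=F_I(V)$; compare [8, Theorem 2]. Let $\epsilon_k$ be the error of the block just updated in step $k$ of Algorithm 1. The initial block errors are $\epsilon_k=O(1)$ for $k\le0$. Taylor's formula gives
$$
\epsilon_k\le K\alpha\big(\epsilon_{k-q}^2+\epsilon_{k-q+1}+\dots+\epsilon_{k-1}\big).
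$$
For $q=1$ only the square is present, and part 1 follows.

For $q\ge2$ let $a_k=0$ for $k\le0$ and $a_k=\max\{1,\lceil(k-1)/(q-1)\rceil\}$ for $k\ge1$. This sequence is nondecreasing and equals 1 for $1\le k\le q$. For $k>q$ we have $a_k=1+a_{k-q+1}$ and $a_{k-q+1}\le a_{k-q}+1\le2a_{k-q}$. By induction, $\epsilon_k=O(\alpha^{a_k})$. After $N$ steps every block therefore has exponent at least $a_{N-q+1}=e_q(N)$. ∎

### 4.2 Lower bounds

Fix $N,m\ge1$ and $L\ge0$. We consider methods with at most $N$ solves of width at most $m$ and at most $L$ products. Put
$$
d=mN+L+2p,\qquad \ell=9pd+3m^3 .
$$

**Theorem 3.** Let Assumption 1 hold, and let $C$ be $\ell$-coupled at almost every $A_0\in\mathcal B$, as is the case for (2) when $n\ge12p^2\ell$. For every $\varepsilon>0$ there are $\kappa,\alpha_0>0$ with the following property. For each $\alpha\in(0,\alpha_0]$ and each such method, and for all $A_0$ outside a set of measure at most $\varepsilon|\mathcal B|$, every run ends with
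$$
\operatorname{err}(V)\ge\kappa\,\alpha^e .
$$
Here one may take

1. $e=2^N-1$ in all cases;
2. $e=N$ if $p\ge2$ and all solves are standard;
3. $e=e_q(N)$ if $m<p$ and $N\ge q$.

Randomized methods are covered by conditioning on the random seed. Some restriction on $n$ is necessary, because $n$ products determine $A_0$. For fixed $m$ and $p$, our restriction is linear in $N+L$.

### 4.3 Single step analysis

At any point of a run, the answers determine $A_0$ on the subspace $W$ spanned by the returned columns and the multiplied vectors. The symmetric matrices with this action on $W$ form an affine space $\mathcal A$, which we call a *slice*. Its directions are the $\Delta\in\mathbb S^n$ with $\Delta W=0$.

Let $X_W$ be the orthogonal projection of $V_*$ onto $W^\perp$, with singular values
$$
1\ge\sigma_1(W)\ge\dots\ge\sigma_p(W).
$$
These depend on $A_0\in\mathcal A$. A query enlarges $W$ to a subspace $W'$.

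In the next two lemmas, $\mathcal K$ is a finite union of closed balls in the interior of $\mathcal B$ on which $C$ is $\ell$-coupled. We assume $0<\alpha\le\alpha_0$, where $\alpha_0$ depends on $\mathcal K$ but not on $\varepsilon$.

**Lemma 2 (One query).** For every $\varepsilon>0$ there is $\eta\in(0,1]$, independent of $\alpha$, with the following property. Take any slice and any query, of width at most $m$ if it is a solve. Outside a subset of $\mathcal A\cap\mathcal K$ of measure at most $\varepsilon$, every answer with $\dim W'\le d$ satisfies

- (a) $\sigma_p(W)\ge\eta\alpha\,\sigma_1(W)$;
- (b) $\sigma_j(W')\ge\eta\,\sigma_j(W)$ for all $j$, if the query is a product;
- (c) $\sigma_p(W')\ge\eta\alpha\,\sigma_1(W)^2$, if it is a solve;
- (d) $\sigma_1(W')\ge\eta\alpha\,\sigma_1(W)$, if it is a standard solve and $p\ge2$.

Part (d) separates $p\ge2$ from $p=1$. Up to terms of low rank, the columns returned by a standard solve respond to a change of $A_0$ through functions of the single matrix $A_0+P$, and these commute. The matrices describing the response of the columns of $V_*$ have a commutator of order $\alpha$ and of high rank.

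**Lemma 3 (Whole runs).** For every $\varepsilon>0$ there is $\eta\in(0,1]$, independent of $\alpha$, with the following property. Start from any slice $\mathcal A$ with $\dim W\le p$. Apply any method with at most $N$ solves of width at most $m$ and at most $L+p$ products. Outside a subset of $\mathcal A\cap\mathcal K$ of measure at most $\varepsilon$, statements (a)–(d) hold at every query of every run.

Both lemmas are proved in Appendix A.

*Proof of Theorem 3.* Choose $\mathcal K$ with $|\mathcal B\setminus\mathcal K|\le\varepsilon|\mathcal B|/2$. Append $p$ products with the columns of the output. Then $\operatorname{err}(V)\ge\sigma_1(W)$ for the final $W$.

Apply Lemma 3 with tolerance $\varepsilon|\mathcal B|/2$, starting from $W=0$, where all $\sigma_j=1$. Write $\gtrsim$ for an inequality up to a fixed power of $\eta$. By (b), products preserve lower bounds of this kind. Iterating (c) proves part 1, and iterating (d) proves part 2.

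For part 3, a solve changes $X_W$ by a matrix of rank at most $m$. Hence $\sigma_j(W')\ge\sigma_{j+m}(W)$. Since $1+(q-1)m\le p$, we obtain the following rule: *once $\sigma_p\gtrsim\delta$, we have $\sigma_1\gtrsim\delta$ as long as at most $q-1$ further solves have been made.*

Thus $\sigma_1\gtrsim1$ just before solve number $q$, and (c) gives $\sigma_p\gtrsim\alpha$ just after it. By the rule, $\sigma_1\gtrsim\alpha$ while at most $q+(q-1)$ solves have been made. Just before the next solve, (a) gives $\sigma_p\gtrsim\alpha^2$, and the rule applies again. By induction, for each $k\ge1$ we have $\sigma_1\gtrsim\alpha^k$ while at most $q+k(q-1)$ solves have been made. Take $k=e_q(N)$. ∎

### 4.4 Local convergence for a fixed nonlinearity

Consider an iteration $V\mapsto V_+$ in which each step is a method, depending on $V$, with the budget of Section 4.2.

**Theorem 4.** Under the assumptions of Theorem 3 there are $\kappa,\alpha_0>0$ with the following property. Fix $\alpha\in(0,\alpha_0]$ and such an iteration. Then there are pairs $(A_0,V)$, with $A_0\in\mathcal B$ and arbitrarily small $\operatorname{err}(V)>0$, for which
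$$
\operatorname{err}(V_+)\ge\kappa\,\alpha^{2^N-1}\operatorname{err}(V)^{2^N}.
$$
If $p\ge2$ and all solves are standard, these pairs also satisfy
$$
\operatorname{err}(V_+)\ge\kappa\,\alpha^N\operatorname{err}(V).
$$

In the second case, the superlinear estimate $\operatorname{err}(V_+)=o(\operatorname{err}(V))$ cannot hold uniformly in $A_0\in\mathcal B$.

*Proof.* Let $\mathcal K$ be a single ball with center $\hat A$, and put $\hat V=V_*(\hat A)$. Let $V\to\hat V$ through orthonormal matrices whose range $W$ differs from that of $\hat V$. The slice through $\hat A$ belonging to $W$ meets $\mathcal K$ in a set of fixed positive measure. By Lemma 3 it contains a matrix $A_0$ for which (a)–(d) always hold. Initially $\sigma_1(W)=\operatorname{err}(V)$, so both inequalities follow as in the preceding proof.

Uniqueness in Lemma 1 shows that, for $A_1,A_2\in\mathcal B$,
$$
(A_1-A_2)V_*(A_1)=0\quad\Longrightarrow\quad V_*(A_1)=V_*(A_2).
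$$
If $\operatorname{err}(V)=0$, this gives $V_*(A_0)=\hat V$, contrary to the choice of $W$. Finally, every accumulation point $A'$ of the chosen matrices satisfies $(A'-\hat A)\hat V=0$, so $V_*(A')=\hat V$. Hence $\operatorname{err}(V)\to0$. ∎

## 5 Conclusions and outlook

Under the assumptions of Theorem 3, each algorithm of [8] has the best power of $\alpha$ for the kind of equation it solves. For $p\ge2$, a fixed number of standard eigenvalue problems per step cannot reproduce the quadratic convergence of the J-version in large dimension.

If cost is counted per eigenvector, SCF can still be improved. Algorithm 1 with $m=1$ asymptotically gains a factor $\alpha$ for every $p-1$ eigenvectors, where SCF needs $p$. This is optimal for solves of width one, although each eigenvector then belongs to a different matrix.

We have not estimated the constants. Our bounds do not cover methods that use special structure or a full eigendecomposition of $A_0$, or whose number of products grows as $\alpha\to0$. The optimal exponents for nonlinearities that fail the coupling condition are not determined here.

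## A Proofs

### A.1 Sensitivity of the solution

For a real homogeneous polynomial map $f$ on $\mathbb R^n$ let
$$
\phi(f)=\min_{\mathcal T,\mathcal E}\ \max_{g\in\mathcal T,\ \|g\|\le1}\operatorname{dist}(f(g),\mathcal E).
$$
The minimum is over real subspaces with $\operatorname{codim}\mathcal T\le\ell$ and $\dim\mathcal E\le\ell$, and it is attained by compactness. The function $\phi$ satisfies $\phi(af)=|a|\phi(f)$ and is 1-Lipschitz for the maximum norm on the unit ball. If $\phi(f)=0$, complexification shows that $f$ is $\ell$-degenerate.

Consequently $\phi(\mathcal L_b)$, $\phi(\mathcal Q_{z,c})$ and, for $p\ge2$, $\max_{i,j}\phi(\mathcal C_c^{ij})$ have a positive lower bound for $A_0\in\mathcal K$ and real $b,z,c$ of unit norm.

Fix $A_0\in\mathcal K$ and a unit vector $x$. Write $V=V_*$, $\Lambda=\Lambda_*$ and $c=V^Tx$. Dots denote derivatives at $A_0$ along the line with direction
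$$
\Delta=gx^T+xg^T .
$$
First derivatives are linear in $g$.

**Lemma 4.** There are $\gamma,\alpha_0>0$, independent of $A_0\in\mathcal K$ and $x$, such that the following holds for $0<\alpha\le\alpha_0$. There are matrices $H_i=O(\|c\|)$, a quadratic map $Q$, a subspace $\mathcal T_0\subset\mathbb R^n$ of codimension at most $p^2+3p$, and a subspace $\mathcal E_0\subset\mathbb R^{n\times p}$ of dimension at most $p^2+p$, with
$$
\dot V=-(H_1g,\dots,H_pg),\qquad \ddot V+\alpha Q(g)\in\mathcal E_0\qquad(g\in\mathcal T_0).
$$
For every unit vector $z\in\mathbb R^p$,
$$
\phi\Big(\sum_iz_iH_i\Big)\ge\gamma\max\{|z^Tc|,\alpha\|c\|\},\qquad \phi(Q(\cdot)z)\ge\gamma\|c\|^2. \tag{5}
$$
If $p\ge2$, then also
$$
\max_{i,j}\phi([H_i,H_j])\ge\gamma\alpha\|c\|^2. \tag{6}
$$

*Proof.* Let $\Pi=I-VV^T$ and $\mathcal J(X)=A_0X+\alpha F'(V)[X]-X\Lambda$. Let $\mathcal G(Z)$ be the solution $X=\Pi X$ of $\Pi\mathcal J(X)=\Pi Z$.

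Let $\hat R_j$ be the inverse of $\Pi A_0\Pi-\Lambda_{jj}I$ on the range of $\Pi$, extended by zero. These matrices commute, and $\hat R_j=R_j+O(\alpha)$. A Neumann series shows that $\mathcal G$ is well defined and has blocks
$$
G_{ik}=\delta_{ik}\hat R_i-\alpha M_{ik}+O(\alpha^2). \tag{7}
$$
Put $H_i=\sum_kc_kG_{ik}$ and $Q(g)=\mathcal G(F''(V)[X,X])$ with $X=\mathcal G(gc^T)$.

Define $\mathcal T_0$ by the linear conditions
$$
V^Tg=0,\qquad V^T\dot V=0,\qquad \dot\Lambda=0,\qquad x^T\dot V=0 .
$$
For $g\in\mathcal T_0$, differentiating $A_0V+\alpha F(V)=V\Lambda$ gives
$$
\mathcal J(\dot V)=-gc^T,\qquad
\mathcal J(\ddot V)=V\ddot\Lambda-2x(g^T\dot V)-\alpha F''(V)[\dot V,\dot V].
$$
The first equation gives the formula for $\dot V$. With $\Gamma=V^T\ddot V$, the second gives
$$
\ddot V+\alpha Q(g)=-2\mathcal G\big(x(g^T\dot V)\big)+V\Gamma-\mathcal G(\mathcal J(V\Gamma)).
$$
The right-hand side is a fixed linear function of the $p+p^2$ entries of $g^T\dot V$ and $\Gamma$. Its range is $\mathcal E_0$.

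Set $b_{ii}=z_ic_i$ and $b_{ik}=-\alpha z_ic_k$ for $i\ne k$. Then $\|b\|_F\ge\max\{|z^Tc|/\sqrt p,\ \alpha\|c\|\}$. By (7) and the commutativity of the $\hat R_j$,
$$
\begin{aligned}
\sum_iz_iH_i&=\mathcal L_b+O(\alpha\|b\|_F),\\
Q(\cdot)z&=\mathcal Q_{z,c}+O(\alpha\|c\|^2),\\
[H_i,H_j]&=-\alpha\,\mathcal C_c^{ij}+O(\alpha^2\|c\|^2).
\end{aligned}
$$
The properties of $\phi$ now give (5) and (6). ∎

### A.2 Semialgebraic functions

We use the following standard facts [2].

- Sets defined by first-order formulas in polynomial inequalities are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- The domain of a semialgebraic map splits into finitely many cells on which the map is $C^2$. Each cell is semialgebraically $C^2$-diffeomorphic to an open cube.
- In a semialgebraic family, the number of connected components is bounded.
- A semialgebraic map with finite fibers preserves dimension.

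The next lemma is a standard variation argument, in the spirit of [16].

**Lemma 5.** Let $r_\theta:\mathcal Z_\theta\to[-1,1]^k$ be a semialgebraic family of maps whose domains lie in a fixed cube. For each $\varepsilon>0$ there is $K$, independent of $\theta$, with the following property. If $|\mathcal Z_\theta|>\varepsilon$, then on some nonempty open subset of $\mathcal Z_\theta$ the map $r_\theta$ is $C^2$, with first and second derivatives bounded by $K$.

*Proof.* Restrict $r_\theta$ to the interior points near which it is $C^1$. This removes a null set and leaves a semialgebraic family.

On a line in coordinate direction $i$, the set where a given component of $\partial_ir_\theta$ is nonzero consists of a bounded number of intervals. The integral of its absolute value over each interval is at most 2. By Fubini's theorem and Markov's inequality, all first partial derivatives are smaller than some $K_1$ outside a set of measure $\varepsilon/3$.

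On the remaining open set, apply the same argument to $Dr_\theta/K_1$. An open set of positive measure is left. ∎

### A.3 Proof of Lemma 2

If the solver reports failure, then $W'=W$. In that case (d) is trivial and (c) follows from (a). We therefore consider only regular answers.

We treat each inequality separately. Suppose it fails on a set $\mathcal Z\subset\mathcal A\cap\mathcal K$ of measure greater than $\varepsilon/4$. In each case below, failure gives a representation with a remainder $\eta\tau r$, where $\tau>0$ and $\|r\|_2\le1$.

Select all quantities in the representation semialgebraically, as functions of $A_0$ and a parameter $\theta$. The parameter consists of $\alpha$, $\eta$, $W$, the coefficients of the query, and isometric coordinates on $\mathcal A$ with origin in $\mathcal B$. Only finitely many dimensions and query formats occur.

Lemma 5 gives a point of $\mathcal Z$ near which all selected functions are $C^2$ on $\mathcal A$, and at which
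$$
\|\dot r\|\le K,\qquad\|\ddot r\|\le K
$$
for all unit vectors $x,g\perp W$. **The constant $K$ does not depend on $\alpha$, $\eta$, the slice or the query.** We work at this point and obtain a contradiction for small $\eta$.

Except in case (b), let $x$ be a leading left singular vector of $X_W$. Then $x\perp W$ and $\|c\|=\sigma_1(W)$.

**Cases (a) and (b).** If (a) fails, there is a unit vector $z$ with $\|X_Wz\|<\eta\tau$, where $\tau=\alpha\sigma_1(W)$. In this case read $W'=W$ below.

If (b) fails, the min-max principle gives a unit vector $z$ with $\|X_{W'}z\|<\eta\tau$, where $\tau=\|X_Wz\|$. Here take $x=X_Wz/\tau$, so that $z^Tc=\tau$.

In both cases $W'$ does not depend on $A_0$, and $Vz=w+\eta\tau r$ with $w\in W'$. Differentiation gives
$$
\dot Vz-\eta\tau\dot r\in\operatorname{range}V+W'+\operatorname{span}r .
$$
The space on the right has dimension at most $p+d+1\le\ell$, and $\mathcal T_0\cap W^\perp$ has codimension at most $\ell$. Thus (5) gives $\gamma\tau\le K\eta\tau$, which is false for small $\eta$.

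**Case (c).** Put $\tau=\alpha\sigma_1(W)^2$. There are a regular solution $(Y,\mu)$, a unit vector $z$, a vector $t$ and $w\in W$ with
$$
Vz=Yt+w+\eta\tau r .
$$
Restrict $g\in\mathcal T_0\cap W^\perp$ by
$$
\dot z=0,\quad \dot t=0,\quad \dot\tau=0,\quad \dot\mu=0,\quad x^T\dot Y=0 .
$$
The total codimension is at most $4pd+m^2\le\ell$. Since $\Phi$ is affine in $Y$ and $\dot\mu=0$, differentiating (4) twice gives
$$
A_0\ddot Y-\Phi_Y[\ddot Y]-\Phi_\mu[\ddot\mu]=-2x(g^T\dot Y). \tag{8}
$$
By regularity, the linear map on the left is onto, so its kernel has dimension $s\le m^2$. The right-hand side lies in a fixed space of dimension at most $m$. Hence $\ddot Y$ lies in a space of dimension at most $m+m^2$ that does not depend on $g$.

Moreover,
$$
\ddot Vz-\eta\tau\ddot r=\ddot Yt+Y\ddot t-V\ddot z+\ddot w+\eta\ddot\tau r .
$$
By Lemma 4, for unit $g$ the vector $\alpha Q(g)z$ is therefore within $K\eta\tau$ of a fixed space of dimension at most
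$$
(m+m^2)+m+p+d+1+(p^2+p)\le\ell .
$$
Now (5) gives $\gamma\tau\le K\eta\tau$ again.

**Case (d).** Put $\tau=\alpha\sigma_1(W)$. There are a regular solution $(Y,\mu)$, a matrix $t=(t_1,\dots,t_p)$ and a matrix $w$ with columns in $W$ such that
$$
V=Yt+w+\eta\tau r .
$$
Define $\mathcal T\subset\mathcal T_0\cap W^\perp$ by
$$
\dot t=0,\quad \dot w=0,\quad \dot\tau=0,\quad \dot\mu=0,\quad Y^Tg=0 .
$$
Since $p\ge2$ and $d\ge m+2p$, its codimension is at most
$$
p^2+3p+d+mp+pd+1+m^2+m\le3pd+m^2 .
$$
On $\mathcal T$ we have $\dot V=\dot Yt+\eta\tau\dot r$. Hence there are matrices $\tilde H_i$ with
$$
\|\tilde H_i-H_i\|\le K\eta\tau,\qquad \dot Yt_i=-\tilde H_ig\quad(g\in\mathcal T).
$$

Write $A_P=A_0+P$ and $S=S(\mu)$. Differentiating the standard solve gives, for $g\in\mathcal T$,
$$
A_P\dot Y-\dot YS=-g(x^TY).
$$
It follows that $A_P^k\dot Y-\dot YS^k=-\sum_{a=0}^{k-1}A_P^a\,g\,(x^TY)S^{k-1-a}$. Let $\chi$ be the characteristic polynomial of $S$. Since $\chi(S)=0$, there are polynomials $\pi_i$, independent of $g$, with
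$$
\chi(A_P)\tilde H_ig=\pi_i(A_P)g\qquad(g\in\mathcal T).
$$
Fix $i$ and $j$. The vectors $g\in\mathcal T$ with $\tilde H_ig,\tilde H_jg\in\mathcal T$ form a subspace of codimension at most $9pd+3m^2\le\ell$. For these vectors,
$$
\chi(A_P)^2\tilde H_i\tilde H_jg=\pi_i(A_P)\pi_j(A_P)g=\chi(A_P)^2\tilde H_j\tilde H_ig .
$$

As for (8), regularity shows that $Z\mapsto A_PZ-ZS$ has nullity at most $m^2$, also over $\mathbb C$. If $l\ne0$, $l^TS=\zeta l^T$ and $A_Py=\zeta y$, then $yl^T$ lies in its kernel. Thus $A_P-\zeta I$ has nullity at most $m^2$ for each root $\zeta$ of $\chi$, and $\chi(A_P)^2$ has nullity at most $2m^3\le\ell$.

We conclude that $\phi([\tilde H_i,\tilde H_j])=0$ for all $i,j$. However, when $K\eta\le1$,
$$
[\tilde H_i,\tilde H_j]-[H_i,H_j]=O(K\eta\alpha\|c\|^2).
$$
For small $\eta$ this contradicts (6). ∎

### A.4 Proof of Lemma 3

Fix a slice $\mathcal A$ and a query. Each answer $a$ determines a smaller slice $\mathcal A_a$. We must show that the solver cannot steer a large set of matrices into the small exceptional sets of these slices.

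**Claim.** Let $\mathcal Z_a\subset\mathcal A_a\cap\mathcal B$ be a Borel family with $|\mathcal Z_a|\le\delta$, measured in $\mathcal A_a$. Let $\mathcal Z$ be the set of $A_0\in\mathcal A\cap\mathcal B$ that admit an answer $a$ with $A_0\in\mathcal Z_a$. Then $|\mathcal Z|\le K\delta$, where $K$ depends only on $n$, $m$ and $\mathcal B$.

For a product this is Fubini's theorem. A report of failure contributes at most $\delta$. For regular answers we compare a polynomial Jacobian with a Bézout count, an idea used by Katz and Rogers [9].

Consider the semialgebraic set of all $a=(Y,\mu)$ that are regular solutions for some $A_0\in\mathcal A\cap\mathcal B$. Split it into finitely many cells with the following property. On each cell $k'=\dim\mathcal A_a$ is constant, and there is a semialgebraic $C^1$ map $\Theta(a,\xi)$ such that $\Theta(a,\cdot)$ is an affine isometry of $\mathbb R^{k'}$ onto $\mathcal A_a$ with $\Theta(a,0)\in\mathcal B$. Identify the cell with an open cube in $\mathbb R^k$.

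The pair $a$ solves (4) for every matrix in $\mathcal A_a$. The determinant that expresses regularity is a nonzero polynomial in $\xi$. Hence $a$ is regular for $\Theta(a,\xi)$ on an open set of pairs $(a,\xi)$ of full measure.

By Bézout's theorem, (4) has at most $\beta=2^{nm+m^2}$ regular solutions. On these open sets, the maps $\Theta$ of all cells together are therefore at most $\beta$-to-one. In particular $k+k'\le\dim\mathcal A$. Cells with strict inequality have null image, and we discard them.

On the remaining cells, $\det D\Theta(a,\xi)$ is a polynomial in $\xi$ of degree at most $n^2$. Let $\Omega=\{\xi:\|\xi\|\le\operatorname{diam}\mathcal B\}$, which contains the preimage of $\mathcal Z_a$. Equivalence of norms on polynomials of bounded degree gives
$$
\max_{\xi\in\Omega}|\det D\Theta(a,\xi)|\le K_0\int_\Omega|\det D\Theta(a,\xi)|\,d\xi ,
$$
with $K_0$ depending only on $n$ and $\mathcal B$. Applying the area formula twice, we get
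$$
|\mathcal Z|\le\delta+K_0\delta\sum_{\text{cells}}\int\!\!\int_\Omega|\det D\Theta|\,d\xi\,da
\le\delta+K_0\delta\beta\,|\mathcal A\cap3\mathcal B| .
$$
Here $3\mathcal B$ is the concentric ball of three times the radius. This proves the claim.

For a history of answers, call a matrix in the corresponding set $\mathcal A\cap\mathcal K$ exceptional if some continuation of the run violates one of (a)–(d). These sets form a Borel family, because the regular solutions can be listed by finitely many semialgebraic functions.

Every subspace $W$ that occurs has dimension at most $d$. Choose $\eta$ by Lemma 2 with tolerance $\varepsilon'$. Let $\delta_j$ be the supremum of the exceptional measures when at most $j$ queries remain. Then $\delta_0=0$, and the claim gives
$$
\delta_j\le\varepsilon'+K\delta_{j-1}.
$$
Since $K$ does not depend on $\varepsilon'$, a small $\varepsilon'$ gives $\delta_{N+L+p}\le\varepsilon$. ∎

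## B Verification of coupling for a problem type

We prove Theorem 1.

**Reduction to one matrix.** Write $A_0=O\operatorname{diag}(\lambda)O^T$ with $O\in SO(n)$ and $\lambda_1<\dots<\lambda_p<\min_{k>p}\lambda_k$. This parameter manifold is connected and has the dimension of $\mathbb S^n$. The data in Definition 3 are analytic on it, and coupling fails on an algebraic set of data. If coupling holds at one parameter value, it therefore fails only on a null set, whose image in $\mathbb S^n$ is null. So one example suffices, and it need not lie in $\mathcal B$.

**Derivatives.** For $U^TX=0$, the projector onto the range of $U+tX$ is
$$
UU^T+t(UX^T+XU^T)+t^2(XX^T-UX^TXU^T)+O(t^3).
$$
With $\rho=\sum_{j\le p}u_j\circ u_j$, the block $F'_{ij}(U)$ thus acts on $U^\perp$ as $D_{ij}=\operatorname{diag}(\delta_{ij}\rho+2u_i\circ u_j)$. Moreover,
$$
\tfrac12F_i''(U)[X,X]=u_i\circ\sum_jx_j\circ x_j+2x_i\circ\sum_ju_j\circ x_j-\sum_{j,k}(x_j^Tx_k)\,u_i\circ u_j\circ u_k . \tag{9}
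$$

**The example.** Choose $\lambda_1<\dots<\lambda_p<0$. We build $U$ and a positive definite block diagonal matrix $\tilde A$ from $4\ell$ identical groups of coordinates. Each group contains the following blocks.

- For each $i\le p$ and each $h\in\{1,\dots,2p\}$ there is a single coordinate with $\tilde A=h$ and $u_i=\nu$.
- For each pair $i<j$ there are two coordinates with $u_i=\nu(1,1)^T$ and $u_j=\nu(1,-1)^T$. On these two vectors $\tilde A$ has eigenvalues 1 and 2, respectively.

All unlisted entries of $U$ are zero. A group has at most $3p^2$ coordinates, so the groups fit in dimension $n$. On unused coordinates put $\tilde A=I$.

The $u_j$ are orthogonal and have equal norms, and we choose $\nu>0$ to normalize them. With $\Pi=I-UU^T$, let
$$
A_0=U\operatorname{diag}(\lambda_1,\dots,\lambda_p)U^T+\Pi\tilde A\Pi .
$$
Writing $T_j=(\tilde A-\lambda_jI)^{-1}$, we have
$$
R_j=T_j-T_jU(U^TT_jU)^{-1}U^TT_j .
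$$

**Simplified test maps.** In the test maps, replace $F'_{ij}$ by $D_{ij}$, replace $R_j$ by $T_j$, and drop the last term of (9).

Each $R_j-T_j$ has rank at most $p$. Hence $\mathcal L_b$ changes by rank at most $2p^2$, and $\mathcal C_c^{ij}$ by rank at most $12p^2$. On the subspace where all $U^TT_jg=0$, which has codimension at most $p^2$, the change in $\mathcal Q_{z,c}(g)$ lies in a fixed space of dimension at most $2p^2$. So an $\ell$-degenerate test map has an $\ell'$-degenerate simplified map, where $\ell'=\ell+12p^2<2\ell$.

A simplified map $f$ acts separately and identically on the groups. We show that it is not $\ell'$-degenerate if it is nonzero on one group. Choose $g_a$ in group $a$ with $f(g_a)\ne0$. The vectors $f(g_a)$ are independent, and
$$
f\Big(\sum_at_ag_a\Big)=\sum_at_a^kf(g_a),\qquad k=\deg f\in\{1,2\}.
$$
A subspace of codimension at most $\ell'$ meets the span of the $g_a$ in dimension at least $4\ell-\ell'>\ell'$. A reduced echelon basis of this intersection has independent images under $f$, as the pivot coordinates show. It remains to show that the simplified maps are nonzero on a group.

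**The linear maps.** On a single coordinate, $\mathcal L_b$ multiplies by $\sum_jb_{jj}/(h-\lambda_j)$. This vanishes at all $2p$ values of $h$ only if all $b_{jj}=0$. Suppose that this is so, and consider the block of a pair $i<j$ in the eigenbasis of $\tilde A$. There
$$
T_i=\operatorname{diag}(a_1,a_2),\qquad T_j=\operatorname{diag}(a_1',a_2'),\qquad D_{ij}=D_{ji}=2\nu^2\begin{pmatrix}0&1\\1&0\end{pmatrix},
$$
with $a_h=1/(h-\lambda_i)$ and $a_h'=1/(h-\lambda_j)$. The numbers $\omega=a_1a_2'$ and $\omega'=a_2a_1'$ are positive. They are distinct because $1/\omega-1/\omega'=\lambda_j-\lambda_i$.

Up to the factor $2\nu^2$, the off-diagonal entries of $\mathcal L_b$ are
$$
b_{ij}\omega+b_{ji}\omega',\qquad b_{ij}\omega'+b_{ji}\omega . \tag{10}
$$
Both vanish only if $b_{ij}=b_{ji}=0$. Thus the map is nonzero for $b\ne0$.

**The commutators.** On the same block all $D_{kk}$ are scalar, and all other $D_{kl}$ except $D_{ij}$ and $D_{ji}$ vanish. Hence
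$$
\mathcal C_c^{ij}=c_i^2\,T_j[T_i,D_{ij}]T_i-c_j^2\,T_i[T_j,D_{ij}]T_j .
$$
Up to signs and the factor $2\nu^2$, its off-diagonal entries are (10) with $b_{ij}=-c_j^2(a_1'-a_2')$ and $b_{ji}=c_i^2(a_1-a_2)$. The map is therefore nonzero unless $c_i=c_j=0$. For $c\ne0$ and $p\ge2$, some pair gives a nonzero map.

**The quadratic maps.** On the single coordinate with labels $(i,h)$, formula (9) gives
$$
\mathcal Q_{z,c}(g)=\frac{2\nu g^2}{h-\lambda_i}\sum_j\frac{z_ic_j^2+2c_iz_jc_j}{(h-\lambda_j)^2}.
$$
Over a common denominator, the sum has a numerator of degree at most $2p-2$ in $h$. If it vanishes for all labels, then $z_ic_j^2+2c_iz_jc_j=0$ for all $i,j$. Choose $j$ with $c_j\ne0$. The equation for $i=j$ gives $z_j=0$, and the remaining equations give $z=0$. This is a contradiction, and Theorem 1 is proved. ∎
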